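# A sharp sampling threshold for the regularization extragradient method with an infinite family of inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization extragradient method for finding, in a real Hilbert space, a solution of a variational inequality with an $L$-Lipschitz continuous monotone operator that is also a common zero of infinitely many inverse strongly monotone non-self operators. The members of the family may be switched on and off, and time is measured by the sum of the step sizes $\beta_k$. Assume that a common solution exists, that the regularization parameters $\alpha_k$ decrease to zero with $\sum\beta_k\alpha_k=\infty$, and that the steps and weights obey two stability bounds. We prove strong convergence whenever the weight of each member asymptotically dominates the regularization on time intervals of length $\pi/L$. If $\alpha_k/\beta_k\to0$, any longer finite intervals may be used. If $\liminf\alpha_k/\beta_k>0$, the length $\pi/L$ cannot be increased, and a periodic pattern with finitely many activations per period works for all problems exactly when it carries a positive quadrature rule. As a particular case, two of the three parameter conditions in a theorem of Buong are removed.

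2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47J20, 42A05.

*Keywords.* Browder–Tikhonov regularization; extragradient method; intermittent control; positive quadrature.

## 1. Introduction and preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. An operator $A:K\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ on $K\times K$. It is $\lambda$-inverse strongly monotone, with $\lambda>0$, if this product is at least $\lambda\|Ax-Ay\|^2$; such an operator is $(1/\lambda)$-Lipschitz continuous. We write $VI(K,A)$ for the set of $p\in K$ with $\langle Ap,p-x\rangle\le0$ for all $x\in K$.

Let $A_0:K\to H$ be monotone and $L$-Lipschitz continuous, with $L>0$. For $i\ge1$, let $A_i:K\to H$ be $\lambda_i$-inverse strongly monotone, with zero set $S_i$. We seek a point of

$$\Gamma:=VI(K,A_0)\cap\bigcap_{i\ge1}S_i. \tag{1}$$

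This closed convex set is always assumed to be nonempty. Given a guess point $x^+\in H$, we put $p_*=P_\Gamma x^+$.

The extragradient method is due to Korpelevich [11], and its regularized form to Antipin and Vasiliev [1]. For problem (1), Buong [6] used the iteration

$$\begin{aligned}
F_kx&=A_0x+B_kx+\alpha_k(x-x^+),\qquad x^1\in K,\\
y^k&=P_K(x^k-\beta_kF_kx^k),\\
x^{k+1}&=P_K(x^k-\beta_kF_ky^k),
\end{aligned} \tag{2}$$

with

$$B_k=\alpha_k^\mu\sum_{i=1}^k\frac{\gamma_i}{\gamma^k}A_i,\qquad \gamma^k=\gamma_1+\dots+\gamma_k, \tag{3}$$

where $0<\mu<1$, $\gamma_i>0$ and $\sum_i\gamma_i=1$. His main result is the following.

**Theorem 1.1** ([6, Theorem 2.2]). *Suppose that $\inf_i\lambda_i>0$ and that the positive parameters satisfy:*

(a) *$\alpha_k<1$ decreases strictly to $0$, $\sup_k\beta_k<1/L$ and $\sum_k\beta_k\alpha_k=\infty$;*

(b) *$(\alpha_{k-1}/\alpha_k-1)/(\beta_k\alpha_k^{2-\mu})\to0$;*

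(c) *$\gamma_k/(\beta_k\alpha_k^{2-\mu})\to0$.*

*Then the sequence $\{x^k\}$ given by (2)–(3) converges strongly to $p_*$.*

Conditions (b) and (c) let the iterates track the solutions of the regularized problems. Tracking also underlies the recent work of Qu, Peypouquet and Staudigl [15] and of Tatarenko and Hacker [17].

Such conditions have been avoided in several settings. For steps bounded away from zero, Maingé [13] and Kraikaew and Saejung [12] obtained strong convergence of anchored extragradient methods without them. For the flow of one monotone operator, Cominetti, Peypouquet and Sorin [9] showed that a vanishing, non-integrable regularization parameter of bounded variation suffices. Residual rates for one operator are given in [5] and [7].

Method (2)–(3) also evaluates $k$ members of the family at step $k$. Strongly convergent methods that use only part of a family at each step go back to Bauschke [3] and Combettes [8]. There, each member recurs within a bounded number of iterations.

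In this paper we ask how rarely the members may be used in (2), with vanishing steps allowed. We replace (3) by

$$B_k=\sum_{i\ge1}\theta_{i,k}A_i,\qquad \theta_{i,k}\ge0, \tag{4}$$

where only finitely many weights, possibly none, are nonzero for each $k$. Put

$$\ell_k=\sum_{i\ge1}\frac{\theta_{i,k}}{\lambda_i},\qquad t_k=\sum_{j<k}\beta_j,\qquad N(t,w)=\{k:t\le t_k\le t+w\}.$$

We call $t_k$ the time of step $k$. Our assumptions are:

(a)′ $\alpha_k>0$ is nonincreasing and tends to $0$, $\beta_k>0$, and $\sum_k\beta_k\alpha_k=\infty$;

(d) $\limsup_k\beta_k(L+\ell_k)<1$ and $\sup_t\sum_{k\in N(t,1)}\beta_k\ell_k<\infty$;

(e) for given lengths $w_i\ge\pi/L$ and for each $i\ge1$,

$$\lim_{t\to\infty}\ \frac{\sum_{k\in N(t,w_i)}\beta_k\theta_{i,k}}{\sum_{k\in N(t,w_i)}\beta_k\alpha_k}=\infty .$$

Under these assumptions, Theorem 2.2 gives strong convergence when every $w_i$ equals $\pi/L$. The weights need not vary slowly, and $\inf_i\lambda_i$ may be zero. A member may remain unused for about $\pi/(L\beta_k)$ consecutive iterations. In particular, (b) and (c) can be deleted from Theorem 1.1.

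If $\alpha_k/\beta_k\to0$, all finite lengths $w_i$ are admissible (Theorem 2.3). If $\liminf\alpha_k/\beta_k>0$, as in the parameter examples of [6, Remark 3], no length greater than $\pi/L$ is admissible (Theorem 2.4). In that regime Theorem 2.5 gives a necessary and sufficient condition for periodic activation patterns. To our knowledge, neither the threshold nor this criterion has appeared before.

The proof does not track regularized solutions. Over long intervals with little dissipation the iterates may oscillate, but asymptotically only with frequencies up to $L$. Their time average is then controlled by samples at distance $\pi/L$.

Three ingredients have precedents. Time averages of monotone flows were used by Baillon and Brézis [2]. Our frequency bound is akin to Yorke's lower bound $2\pi/L$ for periods of Lipschitz differential equations [19]. A plane rotation serves as an obstruction to Tikhonov regularization in [9].

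We need four lemmas.

**Lemma 1.2** ([18]). *Let $a_l,c_l\ge0$ and $b_l\in[0,1]$ satisfy $a_{l+1}\le(1-b_l)a_l+c_l$, $\sum b_l=\infty$ and $\sum c_l<\infty$. Then $a_l\to0$.*

**Lemma 1.3** ([10, Chapter III], [4, Chapter 4]). (i) *If $A:K\to H$ is monotone and continuous, then $p\in K$ belongs to $VI(K,A)$ if and only if $\langle Av,p-v\rangle\le0$ for all $v\in K$.*

(ii) *If $A:K\to H$ is inverse strongly monotone, then its zero set is closed and convex. It contains every weak cluster point of a sequence $\{v^k\}\subset K$ with $Av^k\to0$.*

The next lemma is the standard extragradient estimate.

**Lemma 1.4.** *Let $F:K\to H$, and let $\beta F$ be $q$-Lipschitz continuous, where $\beta>0$ and $q<1$. For $x\in K$, put $y=P_K(x-\beta Fx)$ and $x'=P_K(x-\beta Fy)$. Then $\|x'-y\|\le q\|x-y\|$ and, for all $v\in K$,*

$$2\beta\langle Fy,y-v\rangle\le\|x-v\|^2-\|x'-v\|^2-(1-q)\|x-y\|^2. \tag{5}$$

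*Proof.* The first claim holds because $P_K$ is nonexpansive. For the second, add the inequalities

$$\beta\langle Fy,x'-v\rangle\le\langle x-x',x'-v\rangle,\qquad \beta\langle Fx,y-x'\rangle\le\langle x-y,y-x'\rangle,$$

$$\beta\langle Fy-Fx,y-x'\rangle\le\tfrac q2\big(\|x-y\|^2+\|y-x'\|^2\big),$$

and express the inner products on the right by norms. □

We denote the mean of a periodic function $f$ by $\mathcal Mf$ and the imaginary unit by $\mathrm i$. The frequencies of a trigonometric polynomial $\sum c_le^{\mathrm i\omega_lt}$ are the numbers $\omega_l$. The last lemma is dual to the existence of positive quadrature rules on dense sets of nodes; compare [14]. We do not claim it as new, but we prove it because the exact constant matters.

**Lemma 1.5.** *Let $Q$ be a real periodic trigonometric polynomial with frequencies in $[-\Omega,\Omega]$. If every closed interval of length $\pi/\Omega$ contains a point where $Q>0$, then $\mathcal MQ\ge0$.*

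*Proof.* The constant case is trivial. After rescaling, $Q$ has period $2\pi$ and degree $n$, with $1\le n\le\Omega$. By adding an arbitrarily small positive constant, we may assume that its real zeros are simple. Put $\delta=\pi/(2n)$.

On the circle, $\{Q<0\}$ consists of arcs with centers $c_j$ and half-lengths $\delta_j\le\delta$. Dividing $Q$ by all the factors $\cos\delta_j-\cos(t-c_j)$ leaves a positive trigonometric polynomial. By the Fejér–Riesz theorem [16, Section 1.2], this quotient is the squared modulus of an algebraic polynomial in $e^{\mathrm it}$. It is therefore a positive multiple of a product of factors $a-\cos(t-c)$ with $a\ge1$. Altogether, $Q$ is a positive multiple of

$$\prod_{j=1}^n\big(a_j-\cos(t-c_j)\big),\qquad a_j\ge\cos\delta .$$

Write each $a_j$ as $\cos\delta+(a_j-\cos\delta)$ and expand. Then $Q$ is a combination, with nonnegative coefficients, of the products

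$$\prod_{j\in J}\big(\cos\delta-\cos(t-c_j)\big)=2^{|J|}p_J(t+\delta)\,p_J(t-\delta),\qquad p_J(t)=\prod_{j\in J}\sin\frac{t-c_j}2 .$$

The real function $p_J$ has frequencies $|\omega|\le n/2$. By Parseval's identity, the mean of $p_J(t+\delta)p_J(t-\delta)$ is $\sum_\omega|\hat p_J(\omega)|^2\cos(2\omega\delta)$. This sum is nonnegative because $2|\omega|\delta\le\pi/2$. □

Section 2 contains the convergence theorems and their converses. Section 3 treats families of strictly pseudo-contractive operators and gives examples of periodic patterns.

## 2. Main results

We begin with the frequency bound. For an $R$-periodic function $z$ with values in $H$, let $\hat z(\omega)$, $\omega\in(2\pi/R)\mathbb Z$, be its Fourier coefficients in the complexification of $H$.

**Theorem 2.1.** *Let $z_\nu:\mathbb R\to K$ be $R_\nu$-periodic functions with $\|z_\nu\|\le\varrho$ and a common Lipschitz constant. Suppose that, for almost all $s$,*

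$$\langle\dot z_\nu(s),v\rangle\ge\langle A_0v,z_\nu(s)-v\rangle-r_\nu(s)\qquad\forall v\in K,\ \|v\|\le\varrho, \tag{6}$$

*where $r_\nu\ge0$ is $R_\nu$-periodic and $\mathcal Mr_\nu\to0$. Then, for every $\Omega>L$:*

(i) *$\sum_{|\omega|>\Omega}\|\hat z_\nu(\omega)\|^2\to0$;*

(ii) *if $f:H\to\mathbb R$ is continuous and affine and $\varepsilon>0$, then for all large $\nu$ there is a real $R_\nu$-periodic trigonometric polynomial $Q_\nu$, with frequencies in $[-\Omega,\Omega]$, such that*

$$Q_\nu\ge f(z_\nu)\quad\text{and}\quad\mathcal MQ_\nu\le f(\mathcal Mz_\nu)+\varepsilon .$$

*Proof.* (i) For real $\psi\in C_c^\infty(\mathbb R)$, write $Z_\psi=\psi*z_\nu$. If $\psi$ is a probability density, then $Z_\psi(s)\in K$ and $\|Z_\psi(s)\|\le\varrho$. In that case, convolving (6) with $\psi$ gives

$$\langle Z_{\psi'},v\rangle\ge\langle A_0v,Z_\psi-v\rangle-\psi*r_\nu .$$

Fix a real $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi=0$. Choose a density $\psi_0\in C_c^\infty(\mathbb R)$ and $\kappa>0$ with $\psi_0\ge\kappa(|\chi|+|\chi'|)$. Let $\psi$ be either $\psi_0$ or $\psi_1=\psi_0+\kappa\chi'$. Both functions $\psi\pm\kappa\chi$ are densities bounded by $2\psi_0$. Apply the last inequality to each of them with $v=Z_\psi(s)$. This yields

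$$\kappa\,\big|\langle Z_{\chi'},Z_\psi\rangle-\langle A_0Z_\psi,Z_\chi\rangle\big|\le\langle Z_{\psi'},Z_\psi\rangle+2\psi_0*r_\nu .$$

The first term on the right is the derivative of the periodic function $\frac12\|Z_\psi\|^2$, so its mean is zero. Take means and compare the two choices of $\psi$. Since $Z_{\psi_1}-Z_{\psi_0}=\kappa Z_{\chi'}$, we get

$$\kappa\,\mathcal M\|Z_{\chi'}\|^2\le L\kappa\,\mathcal M\big(\|Z_{\chi'}\|\,\|Z_\chi\|\big)+4\kappa^{-1}\mathcal Mr_\nu .$$

Consequently,

$$\mathcal M\|Z_{\chi'}\|^2\le L^2\mathcal M\|Z_\chi\|^2+8\kappa^{-2}\mathcal Mr_\nu . \tag{7}$$

The derivatives of $\chi$ also have integral zero. Applying (7) to them in turn and using Parseval's identity, we obtain for every $n$

$$\limsup_{\nu\to\infty}\sum_\omega\omega^{2n}|\hat\chi(\omega)|^2\|\hat z_\nu(\omega)\|^2\le L^{2n}\varrho^2\|\chi\|_{L^1}^2 ,$$

where $\hat\chi$ is the Fourier transform of $\chi$.

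Given $\Omega_1>\Omega$, let $\chi$ be the derivative of a density so narrow that $\hat\chi\ne0$ for $\Omega\le|\omega|\le\Omega_1$. Letting $n\to\infty$ shows that the sum of $\|\hat z_\nu(\omega)\|^2$ over this range tends to zero. The sum over $|\omega|>\Omega_1$ is at most $\Omega_1^{-2}\mathcal M\|\dot z_\nu\|^2$, which is uniformly small for large $\Omega_1$. This proves (i).

(ii) Put $f_\nu=f(z_\nu)$. Take a real even Schwartz function $\varphi$ whose Fourier transform is supported in $[-\Omega,\Omega]$ and equals $1$ on a neighborhood of $[-L,L]$. The functions $g_\nu=f_\nu-\varphi*f_\nu$ have a common Lipschitz constant $C$. By (i), $\mathcal Mg_\nu^2\to0$.

The Fejér kernel $\psi(s)=\big(\sin(\Omega s/2)/(\Omega s/2)\big)^2$ is nonnegative and integrable, and its Fourier transform is supported in $[-\Omega,\Omega]$. Choose $\delta>0$ with $C\delta\le\varepsilon/2$ and $\psi\ge1/2$ on $[-\delta,\delta]$. Then

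$$|g_\nu(s)|\le\frac\varepsilon2+\frac1{2\delta}\int_{-\delta}^\delta|g_\nu(s-r)|\,dr\le\frac\varepsilon2+\delta^{-1}(\psi*|g_\nu|)(s).$$

Hence $Q_\nu=\varphi*f_\nu+\varepsilon/2+\delta^{-1}\psi*|g_\nu|$ majorizes $f_\nu$ and has the required frequencies. Its mean is $f(\mathcal Mz_\nu)+\varepsilon/2+o(1)$. □

**Theorem 2.2.** *Assume (a)′, (d), and (e) with $w_i=\pi/L$ for all $i$. Then the sequence $\{x^k\}$ defined by (2) and (4) converges strongly to $p_*$.*

*Proof.* The first three steps are written for reuse. They rest on (a)′ and (d), and (e) enters them only in statement (15).

*Step 1. Basic estimates.* After a translation we may assume that $p_*=0$. Write $u=x^+$, so that $\langle u,v\rangle\le0$ for all $v\in\Gamma$. Put

$$\tau_k=\beta_k\alpha_k,\qquad d_k=\|x^k-y^k\|,\qquad h_k=\sum_i\theta_{i,k}\lambda_i\|A_iy^k\|^2 .$$

There is $q<1$ such that $\beta_k(L+\ell_k+\alpha_k)\le q$ and $\tau_k\le(1-q)/4$ for all large $k$. We consider only these $k$. Thus $\beta_k<1/L$, and Lemma 1.4 applies to $F_k$.

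Since $0\in\Gamma$, we have $\langle A_0y^k,y^k\rangle\ge0$ and $\langle B_ky^k,y^k\rangle\ge h_k$. The Cauchy–Schwarz inequality gives $\|B_ky^k\|^2\le\ell_kh_k$. Define $e_k$ by

$$\|x^{k+1}\|^2=(1-\tau_k)\|x^k\|^2+2\tau_k\langle u,y^k\rangle-e_k . \tag{8}$$

From (5) with $v=0$ and the bound $2\|y^k\|^2\ge\|x^k\|^2-2d_k^2$, we obtain

$$e_k\ge\tfrac{1-q}2d_k^2+2\beta_kh_k . \tag{9}$$

Young's inequality gives

$$2\tau_k\langle u,y^k\rangle\le\tfrac{\tau_k}2\|x^k\|^2+\tfrac{1-q}2d_k^2+3\tau_k\|u\|^2 .$$

Hence $\|x^{k+1}\|^2\le(1-\tau_k/2)\|x^k\|^2+3\tau_k\|u\|^2$, and $\{x^k\}$ is bounded. So is $\{y^k\}$, because $d_k\le\beta_k\|F_kx^k\|\le q\|x^k\|+\beta_k\|F_k0\|$.

Let $\varrho$ bound the norms of both sequences, and put $M=\varrho^2+2\varrho\|u\|$. By (8),

$$-M\tau_k\le\|x^k\|^2-\|x^{k+1}\|^2\le e_k+M\tau_k . \tag{10}$$

*Step 2. Intervals with little dissipation.* Suppose, for a contradiction, that $\limsup\|x^k\|^2>2\eta$ for some $\eta>0$.

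Fix $R\ge2$. Given $m$, let $n$ be the first index with $t_n\ge t_m+R+1$. Put

$$I=\{m,\dots,n-1\},\qquad\rho=t_n-t_m,\qquad b=\sum_{k\in I}\tau_k .$$

Then $R+1\le\rho\le R+1+1/L$ and $b\le\rho\alpha_m$. We claim that the inequality

$$\sum_{k\in I}\big(2\tau_k\langle u,y^k\rangle-e_k\big)\le\eta b+2M\rho(\alpha_m-\alpha_n) \tag{11}$$

fails for infinitely many $m$.

Assume otherwise. By (10), $\|x^k\|^2\ge\|x^n\|^2-Mb$ for $k\in I$, and $Mb\le\eta$ for large $m$. Summing (8) over $I$ then gives

$$(1+b)\big(\|x^n\|^2-2\eta\big)\le\|x^m\|^2-2\eta+2M\rho(\alpha_m-\alpha_n).$$

Apply this on consecutive intervals $I$. The numbers $b$ tend to zero and have infinite sum, while the last terms have finite sum. By Lemma 1.2, $(\|x^m\|^2-2\eta)_+\to0$ along the left endpoints. Then (10) gives $\limsup\|x^k\|^2\le2\eta$, contrary to the choice of $\eta$. The claim follows.

Whenever (11) fails, we have

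$$\sum_{k\in I}e_k\le M\rho\alpha_m,\qquad\alpha_n\ge\frac{\alpha_m}2,\qquad\Big\langle u,\frac1\rho\sum_{k\in I}\beta_ky^k\Big\rangle\ge\frac\eta4 . \tag{12}$$

The first two inequalities hold because the left side of (11) is at most $M\rho\alpha_m-\sum_Ie_k$. The third follows from

$$2\alpha_m\sum_{k\in I}\beta_k\langle u,y^k\rangle\ge\sum_{k\in I}2\tau_k\langle u,y^k\rangle-M\rho(\alpha_m-\alpha_n)>\eta b\ge\tfrac12\eta\rho\alpha_m .$$

*Step 3. Passage to continuous time.* Let $x(t)$ be the piecewise linear function with $x(t_k)=x^k$. For $t\in[t_k,t_{k+1})$, put

$$g(t)=e_k/\beta_k+\alpha_k+\|B_ky^k\|+d_k .$$

On this interval $\|x(t)-y^k\|\le d_k$ and $\|\dot x(t)\|\le\|F_ky^k\|\le C+g(t)$, with $C$ independent of $k$. By (5) and (10),

$$\langle\dot x(t),v\rangle\ge\langle F_ky^k,y^k-v\rangle-\frac{e_k+M\tau_k}{2\beta_k}\qquad\forall v\in K.$$

Since $A_0$ is monotone, it follows that

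$$\langle\dot x(t),v\rangle\ge\langle A_0v,x(t)-v\rangle-C'g(t)\qquad\forall v\in K, \tag{13}$$

where $C'$ can be chosen uniformly for $v$ in a bounded set.

Keep $R$ fixed, and let $m\to\infty$ through the indices satisfying (12). Then $\sum_Ie_k\to0$ and $b\to0$. By (9) and (d), $\max_Id_k\to0$ and

$$\sum_I\beta_k\|B_ky^k\|\le\Big(\sum_I\beta_k\ell_k\Big)^{1/2}\Big(\sum_I\beta_kh_k\Big)^{1/2}\to0 .$$

Thus $\int_{t_m}^{t_n}g\to0$.

Suppose also that (e) holds. Let $[s,s+w_i]\subset[t_m,t_m+R]$ and $N=N(s,w_i)$. Then $N\subset I$ and $\sum_N\beta_k\ge w_i-1/L\ge2/L$, so $\sum_N\tau_k\ge\alpha_m/L$. By (9) and (12),

$$\min_{k\in N}\|A_iy^k\|^2\le\frac{M\rho\alpha_m}{2\lambda_i\sum_N\beta_k\theta_{i,k}}\le\frac{ML\rho}{2\lambda_i}\cdot\frac{\sum_N\tau_k}{\sum_N\beta_k\theta_{i,k}} .$$

The right side tends to zero as $m\to\infty$, uniformly in $s$.

Now take any sequence $R_\nu\ge2$ tending to infinity. For $R=R_\nu$, choose $m=m_\nu\ge\nu$ satisfying (12) and so large that

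$$\int_{t_m}^{t_n}g\le\frac1\nu,\qquad\max_{k\in I}d_k\le\frac1\nu . \tag{14}$$

If (e) holds, we require in addition that, for each $i\le\nu$,

$$\text{every closed interval of length }w_i\text{ in }[t_m,t_m+R_\nu]\text{ contains a }t_k\text{ with }\|A_iy^k\|\le1/\nu. \tag{15}$$

Along a subsequence, the averages $\bar y_\nu=\rho^{-1}\sum_I\beta_ky^k$ converge weakly to some $\bar y\in K$. By (12), $\langle u,\bar y\rangle\ge\eta/4$, so $\bar y\notin\Gamma$.

Integrate (13) over $[t_m,t_n]$, divide by $\rho$, and let $\nu\to\infty$. This gives $\langle A_0v,\bar y-v\rangle\le0$ for all $v\in K$, and hence $\bar y\in VI(K,A_0)$ by Lemma 1.3. Therefore $\bar y\notin S_i$ for some $i$, which we now fix.

For $0\le s\le R_\nu$, put

$$\tilde x_\nu(s)=\nu\int_0^{1/\nu}x(t_m+s+r)\,dr,\qquad z_\nu(s)=\min\{1,s,R_\nu-s\}\,\tilde x_\nu(s),$$

and extend $z_\nu$ periodically. By (14),

$$\|\dot{\tilde x}_\nu\|\le C+1,\qquad\|\tilde x_\nu(s)-x(t_m+s)\|\le(C+1)/\nu .$$

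Since $0\in K$, the functions $z_\nu$ take values in $K$. They are bounded by $\varrho$ and uniformly Lipschitz, and $\mathcal Mz_\nu$ converges weakly to $\bar y$.

Averaging (13) gives (6) on $[1,R_\nu-1]$, with an error term whose integral is at most $C'/\nu$. On the two remaining unit intervals, (6) holds with a constant error independent of $\nu$. Thus $\mathcal Mr_\nu\to0$, and Theorem 2.1 applies.

*Step 4. Sampling.* By separation, there is a continuous affine function $f$ with $f\ge3$ on $S_i$ and $f(\bar y)<0$. By Lemma 1.3(ii), $f(v)\ge2$ whenever $v\in K$, $\|v\|\le\varrho$ and $\|A_iv\|$ is small enough.

Let $t_k$ be one of the times in (15). The point $z_\nu(t_k-t_m)$ lies within $(C+2)/\nu$ of the segment from $0\in S_i$ to $y^k$. Hence $f(z_\nu(t_k-t_m))\ge1$ for large $\nu$, uniformly in $k$. Also $f(z_\nu)=f(0)\ge3$ at the multiples of $R_\nu$. So every closed interval of length $\pi/L$ contains a point where $f(z_\nu)\ge1$.

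The functions $f(z_\nu)$ are uniformly Lipschitz. Therefore there is $\Omega>L$, independent of $\nu$, such that every closed interval of length $\pi/\Omega$ contains a point where $f(z_\nu)>0$.

Apply Theorem 2.1(ii) with this $\Omega$ and $\varepsilon=-f(\bar y)/2$. For large $\nu$ it gives a polynomial $Q_\nu\ge f(z_\nu)$ with $\mathcal MQ_\nu<0$. This contradicts Lemma 1.5. □

**Remark 1.** *Theorem 1.1 holds without (b) and (c), and with $\sum_i\gamma_i/\lambda_i<\infty$ in place of $\inf_i\lambda_i>0$.* Indeed, for (3) we have

$$\ell_k\le\alpha_k^\mu\gamma_1^{-1}\sum_i\gamma_i/\lambda_i\to0,$$

so (a) implies (a)′ and (d). For $k\ge i$ we have $\theta_{i,k}/\alpha_k\ge\gamma_i\alpha_k^{\mu-1}\to\infty$, which gives (e).

For example, let $\beta_k=(k+1)^{-a}$ and $\alpha_k=(k+1)^{-b}$ with $a,b>0$. Condition (b) requires $a+(2-\mu)b<1$, whereas Theorem 2.2 requires only $a+b\le1$.

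**Remark 2.** The divergence in (a)′ cannot be dropped. If $K=H$ and all the operators vanish, then $x^{k+1}-x^+=(1-\tau_k+\tau_k^2)(x^k-x^+)$. This does not tend to zero when $\sum\tau_k<\infty$ and $x^1\ne x^+$.

Nor can the limit in (e) be replaced by a large constant. Take $K=H=\mathbb R$, $A_1x=x$, all other operators zero, and $\theta_{1,k}=c\alpha_k$. Then $x^k\to x^+/(1+c)$, while $p_*=0$.

When the steps are large compared with the regularization, the extragradient step itself damps the oscillations.

**Theorem 2.3.** *Assume (a)′, (d) and $\alpha_k/\beta_k\to0$. If (e) holds with any finite lengths $w_i\ge\pi/L$, then the sequence defined by (2) and (4) converges strongly to $p_*$.*

*Proof.* Follow Steps 1–3 above. For fixed $R$ and for $m\to\infty$ through the indices satisfying (12), inequality (9) gives

$$\Big(\sum_Id_k\Big)^2\le\rho\sum_I\frac{d_k^2}{\beta_k}\le\frac{2\rho}{\alpha_m}\Big(\sup_{k\ge m}\frac{\alpha_k}{\beta_k}\Big)\sum_Id_k^2\le\frac{4M\rho^2}{1-q}\sup_{k\ge m}\frac{\alpha_k}{\beta_k}\to0 .$$

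We may therefore also require $\sum_Id_k\le1/\nu$ when choosing $m_\nu$. Since $\|x^{k+1}-x^k\|\le2d_k$, it follows that $\max_I\|y^k-\bar y_\nu\|\to0$. By (15), $A_i\bar y_\nu\to0$ for every $i$. Lemma 1.3(ii) then puts $\bar y$ in every $S_i$, contrary to Step 3. □

In the opposite regime, the activations can resonate with $A_0$.

**Theorem 2.4.** *Fix the constants $L$ and $\lambda_i$. Assume (a)′ and $\liminf\alpha_k/\beta_k>0$.*

(i) *Let the weights satisfy (d). Suppose that some function*

$$p(t)=\operatorname{Re}\sum_{l=1}^nc_le^{\mathrm i\omega_lt},\qquad0<\omega_l\le L,$$

*satisfies $p(t_k)\ge1$ for all large $k$ with $\theta_{1,k}>0$. Then there are a problem (1) in $\mathbb R^{2n+1}$ and a guess point such that, for every $x^1$, the sequence $\{x^k\}$ does not converge to a point of $\Gamma$.*

(ii) *For every $w>\pi/L$, there are weights satisfying (d), and (e) with all $w_i=w$, for which this failure occurs in $\mathbb R^3$.*

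*Proof.* The assumptions imply $\beta_k\to0$ and $\beta_k^2=O(\tau_k)$, where $\tau_k=\beta_k\alpha_k$.

(i) Regard $K=H=\mathbb C^n\times\mathbb R$ as a real space, with points $x=(\zeta,\xi)$. Put $a=(-1,\dots,-1,1)$, $x^+=(0,1)$, and

$$A_0(\zeta,\xi)=(\mathrm i\omega_1\zeta_1,\dots,\mathrm i\omega_n\zeta_n,0),\qquad A_1x=\frac{\langle a,x\rangle_+}{\lambda_1\|a\|^2}\,a,\qquad A_i=0\quad(i\ge2).$$

The operator $A_0$ is skew and $L$-Lipschitz continuous. The operator $\lambda_1A_1$ is the identity minus the projection onto a half-space, so $A_1$ is $\lambda_1$-inverse strongly monotone. Here $\Gamma=\{0\}\times(-\infty,0]$.

Suppose that $x^k=(\zeta^k,\xi^k)\to(0,\bar\xi)$ with $\bar\xi\le0$. Since $\beta_k\theta_{1,k}$ is bounded, $d_k=\beta_k\|F_kx^k\|\to0$, and $y^k$ has the same limit.

Write $\beta_kB_ky^k=\sigma_ka$ with $\sigma_k\ge0$. With $q$ as in Step 1, we have $d_k\le\beta_k\|F_ky^k\|+qd_k$. Hence $d_k=O(\sigma_k)+o(\beta_k)$ and $\beta_kd_k=o(\sigma_k+\tau_k)$. Also $x^k-\beta_kA_0x^k=e^{-\beta_kA_0}x^k+o(\beta_k^2)$, because $\zeta^k\to0$. Therefore

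$$x^{k+1}=e^{-\beta_kA_0}x^k-\sigma_ka+\tau_k(1-\bar\xi)x^++o(\sigma_k+\tau_k).$$

The bounded sequence $\Phi_k=\frac12\xi^k+\operatorname{Re}\sum_lc_le^{\mathrm i\omega_lt_k}\zeta_l^k$ consequently satisfies

$$\Phi_{k+1}-\Phi_k=\tfrac12(1-\bar\xi)\tau_k+\big(p(t_{k+1})-\tfrac12\big)\sigma_k+o(\sigma_k+\tau_k).$$

When $\sigma_k>0$, we have $p(t_{k+1})\ge1-o(1)$. Thus $\Phi_{k+1}-\Phi_k\ge\tau_k/4$ for all large $k$. Since $\sum\tau_k=\infty$, this contradicts the boundedness of $\Phi_k$.

(ii) Choose $\varepsilon\in(0,1)$ with $\pi+2\arcsin\varepsilon<Lw$. Put $\theta_{i,k}=2^{-i}\lambda_i$ if $i\le k$ and $\cos Lt_k\ge\varepsilon$, and $\theta_{i,k}=0$ otherwise. Then $\ell_k\le1$, so (d) holds.

Every interval of length $w$ contains a subinterval of a fixed positive length on which $\cos Lt\ge\varepsilon$. As $\beta_k\to0$, the numerator in (e) is eventually bounded away from zero for each $i$, while the denominator tends to zero. So (e) holds, and (i) applies with $p(t)=\varepsilon^{-1}\cos Lt$. □

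For periodic patterns, the obstruction in Theorem 2.4(i) is the only one.

**Theorem 2.5.** *Assume (a)′ and $\liminf\alpha_k/\beta_k>0$. Let $E=\{s_1,\dots,s_J\}+\Delta\mathbb Z$, where $J\ge1$ and $\Delta>0$. Take positive integers $n_k\to\infty$ and numbers $\gamma_i>0$ with $\sum_i\gamma_i/\lambda_i<1$. In (2), put*

$$B_k=\begin{cases}\beta_k^{-1}\sum_{i\le n_k}\gamma_iA_i&\text{if }[t_k,t_{k+1})\cap E\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$

*Then $x^k\to p_*$ strongly for every problem (1) with the constants $L$ and $\lambda_i$, and for all $x^1$ and $x^+$, if and only if there are $\kappa_1,\dots,\kappa_J\ge0$ such that*

$$\sum_{j=1}^J\kappa_j=1,\qquad\sum_{j=1}^J\kappa_je^{2\pi\mathrm ils_j/\Delta}=0\quad\text{for all integers }1\le l\le\frac{L\Delta}{2\pi}. \tag{16}$$

*Proof.* Condition (d) holds because $\beta_k\to0$ and each unit interval contains a bounded number of points of $E$.

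Suppose that (16) has no solution. Then $n=\lfloor L\Delta/(2\pi)\rfloor\ge1$, and the origin of $\mathbb C^n$ is outside the convex hull of the vectors $(e^{2\pi\mathrm ils_j/\Delta})_{l=1}^n$. Separation gives a function $p$ of the form in Theorem 2.4(i), with $\omega_l=2\pi l/\Delta$ and $p\ge2$ on $E$. As $\beta_k\to0$, we have $p(t_k)\ge1$ at all sufficiently late active steps. By Theorem 2.4(i), convergence fails for some problem.

Conversely, assume (16) and suppose that convergence fails. Follow Steps 1–3 of the proof of Theorem 2.2, taking each $R_\nu$ to be a multiple of $\Delta$. Choose $f$ as in Step 4.

For large $\nu$, (9) and (14) give $\gamma_i\lambda_i\|A_iy^k\|^2\le\beta_kh_k\le1/\nu$ at every active step $k\in I$. If $s\in[0,R_\nu]$ and $t_m+s\in E$, then $x(t_m+s)$ is within $1/\nu$ of such a point $y^k$. As in Step 4, $f(z_\nu)\ge1$ on $E-t_m$.

Choose $\Omega>L$ so that $(L,\Omega]$ contains no multiple of $2\pi/\Delta$. For large $\nu$, Theorem 2.1(ii) gives $Q_\nu\ge f(z_\nu)$ with negative mean. Average its translates by $0,\Delta,\dots,R_\nu-\Delta$. The result $Q$ has period $\Delta$, the same mean, and frequencies in $[-L,L]$. Moreover, $Q\ge1$ on $E-t_m$. By (16),

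$$\mathcal MQ=\sum_j\kappa_jQ(s_j-t_m)\ge1,$$

a contradiction. □

**Remark 3.** We have not determined the largest admissible length when $\liminf\alpha_k/\beta_k=0<\limsup\alpha_k/\beta_k$, although $\pi/L$ remains sufficient there. We also give no necessary and sufficient condition for general aperiodic weights, and no rate of convergence.

## 3. Applications and examples

### 3.1. Strictly pseudo-contractive families with at most one member per step

Following the convention of [6], we call $T_i:K\to H$ $\lambda_i$-strictly pseudo-contractive when $A_ix=x-T_ix$ is $\lambda_i$-inverse strongly monotone. Then $S_i=\operatorname{Fix}(T_i)$. Divide the steps into the groups

$$C_j=\Big\{k:\frac{(j-1)\pi}{2L}\le t_k<\frac{j\pi}{2L}\Big\},\qquad j\ge1 .$$

Under (a)′ these groups are finite. If $\beta_k\to0$, then $|C_j|\to\infty$.

**Theorem 3.1.** *Let $A_0$ be monotone and $L$-Lipschitz continuous, let each $T_i$ be $\lambda_i$-strictly pseudo-contractive, and let $\Gamma=VI(K,A_0)\cap\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Assume (a)′ and $\beta_k\to0$, and choose integers $0\le n_j\le|C_j|$ with $n_j\to\infty$. At the $i$-th step of $C_j$, for $i\le n_j$, put*

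$$B_kx=2^{-i-1}\lambda_i\beta_k^{-1}(x-T_ix),$$

*and put $B_k=0$ at all other steps. Then the sequence defined by (2) converges strongly to $P_\Gamma x^+$.*

*Proof.* We have $\beta_k\ell_k\le1/4$ and $\sum_{k\in C_j}\beta_k\ell_k\le1/2$, which gives (d). For $t\ge0$, each set $N(t,\pi/L)$ contains a whole group. So for large $t$ the numerator in (e) is at least $2^{-i-1}\lambda_i$, while the denominator tends to zero. Theorem 2.2 applies. □

For instance, take $\beta_k=k^{-a}$ and $\alpha_k=k^{-b}$ with $a,b>0$ and $a+b\le1$, and let $n_j=\min\{|C_j|,\lceil\log j\rceil\}$. The first $k$ steps then use $O(k^{1-a}\log k)$ evaluations of members of the family. Method (2)–(3) uses $k(k+1)$ such evaluations in the same number of steps.

### 3.2. Examples of periodic patterns

We work under the assumptions of Theorem 2.5.

With one activation per period, (16) is solvable exactly when $\Delta<2\pi/L$. Equally spaced activations may thus be almost twice as far apart as arbitrarily placed ones.

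If $2\pi\le L\Delta<4\pi$, then (16) says that the origin lies in the convex hull of the points $e^{2\pi\mathrm is_j/\Delta}$. Equivalently, no gap between consecutive points of $E$ exceeds $\Delta/2$. Two activations half a period apart therefore give convergence for every problem. Any number of activations confined to an interval shorter than half a period fails for some problem in $\mathbb R^3$. For $\Delta=2\pi/L$, the critical gap is again $\pi/L$.

## References

[1] A.S. Antipin, F.P. Vasiliev, Regularization extragradient method for solving variational inequalities, Vychisl. Metody i Program. **3** (2002), 237–244.

[2] J.-B. Baillon, H. Brézis, Une remarque sur le comportement asymptotique des semigroupes non linéaires, Houston J. Math. **2** (1976), 5–7.

[3] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. **202** (1996), 150–159.

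[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[5] R.I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852 (2024).

[6] Ng. Buong, Common solutions for a monotone variational inequality problem and an infinite family of inverse strongly monotone non-self operators, Filomat **37**(3) (2023), 957–969.

[7] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905 (2026).

[8] P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. **38** (2000), 538–565.

[9] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations **245** (2008), 3753–3763.

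[10] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[11] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. i Matem. Metody **12** (1976), 747–756.

[12] R. Kraikaew, S. Saejung, Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, J. Optim. Theory Appl. **163** (2014), 399–412.

[13] P.-E. Maingé, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, SIAM J. Control Optim. **47** (2008), 1499–1515.

[14] H.N. Mhaskar, F.J. Narcowich, J.D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, Math. Comp. **70** (2001), 1113–1130.

[15] S. Qu, J. Peypouquet, M. Staudigl, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495 (2026).

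[16] G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.

[17] T. Tatarenko, L.W. Hacker, Tikhonov regularization for monotone v-GNE problems with non-linear constraints, arXiv:2611.36188 (2026).

[18] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. **66** (2002), 240–256.

[19] J.A. Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. **22** (1969), 509–512.
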